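# Non-Adaptive 1-Bit Mean Estimation in Unknown Units: A Log-Star Minimax Rate and the Sample–Interval Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Lau and Scarlett (2026c) determined the sample complexity of mean estimation from non-adaptive 1-bit queries, each a union of at most $s$ intervals. Their distribution has mean in $[-\lambda,\lambda]$ and $k$-th central moment at most $\sigma^k$. The rate depends only on ratios of $\lambda$, $\sigma$ and the accuracy, but the queries depend on $\sigma$ itself. We show that this dependence cannot be removed, and for every $k>2$ we determine its cost up to constant factors.

Suppose that the unit of measurement is one of $L$ dyadic candidates and that $\lambda/\sigma$ is bounded. At high accuracy and confidence, the minimax sample complexity is multiplied by
$$\Theta_k\!\left(\frac{L^{2/k}}{(\log^* L)^{1-2/k}}\right),$$
and $\Theta_k((L\log^*L)^{1-2/k})$ intervals per query are necessary and sufficient to attain this rate. More generally, we prove matching bounds for every interval budget, every sufficiently small relative error, and every nondecreasing dependence of $\lambda$ on $\sigma$, when the failure probability is at most $1/L$ and below a constant.

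## 1 Introduction

In 1-bit mean estimation, a learner sees each sample only through the answer to one yes/no question. Lau and Scarlett (2026b) asked whether the optimal rate can be attained with all questions fixed in advance. Lau and Scarlett (2026c) showed that it can. Their queries assign random signs to the cells of a grid, so that one response is useful at every possible location of the mean. The grid widths, however, are chosen using $\sigma$. They leave open which parameters the queries can do without.

We ask whether one response can also be useful at every possible *scale*. Running their protocol once for each of $L$ candidate scales costs a factor of $L$. We show that scales can share queries, but only in part. The obstacle is that the bulk of a distribution may be spread over many small scales, where it adds noise to a query that is looking for a rare large value. A first calculation suggests a cost of $L^{2/k}$. The true cost is smaller by a power of $\log^*L$, and we prove that no further saving is possible.

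### 1.1 Problem Setup

**Distribution classes.** Fix $k>2$. Let $\mathcal P(k,\lambda,\sigma)$ be the set of distributions on $\mathbb R$ with mean $\mu\in[-\lambda,\lambda]$ and $\mathbb E|X-\mu|^k\le\sigma^k$. The candidate scales are $\sigma_m=2^m$ for $m=1,\dots,L$. After rescaling, these represent a range $[\sigma_{\min},\sigma_{\max}]$ to within a factor of two, with $L=1+\lceil\log_2(\sigma_{\max}/\sigma_{\min})\rceil$.

We are given ranges $\lambda_1\le\dots\le\lambda_L$ with $\lambda_m\ge\sigma_m$, and we set $\mathcal P_m=\mathcal P(k,\lambda_m,\sigma_m)$. These classes increase with $m$. The main examples are *unknown units*, where $\lambda_m=\Lambda\sigma_m$, and a *known range*, where $\lambda_m=\lambda$.

**1-bit communication protocol.** The samples $X_1,\dots,X_n$ are i.i.d. from $P$. The learner receives $Y_t=Q_t(X_t)$, where $Q_t:\mathbb R\to\{0,1\}$ is measurable. A *non-adaptive* protocol draws $Q_1,\dots,Q_n$ using only public randomness, which is independent of the samples. A query is *$s$-interval* if $Q^{-1}(1)$ is a union of at most $s$ intervals. We write $s=\infty$ for arbitrary measurable queries.

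**Learner's goal.** A protocol is *$(u,\delta)$-PAC* if its output satisfies
$$\Pr\big(|\widehat\mu-\mu|>\sigma_m/u\big)\le\delta\qquad\text{for every }m\text{ and every }P\in\mathcal P_m.$$
Thus $u$ plays the role of $\sigma/\varepsilon$. The protocol may depend on every parameter except $m$. Let $n_s^\star$ be the least sample size of a non-adaptive $(u,\delta)$-PAC protocol with $s$-interval queries.

**Notation.** Let $h_0=1$ and $h_{t+1}=2^{h_t}$, and define $\log^*x=\min\{t\ge0:x\le h_t\}$. Note that $h_{t+1}\ge2h_t$. We write $x_+=\max\{x,0\}$. A subscript $k$ in asymptotic notation allows the constant to depend on $k$.

### 1.2 Summary of Contributions

1. **A lower bound for arbitrary non-adaptive queries.** We construct distributions whose small values mask their tails from every query, on average over the scale. The key step is a combinatorial inequality whose weights have row sums $O(L\log^*L)$ (Lemma 2).

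2. **A matching estimator.** We mix about $\log^*L$ families of random queries. Each family has little interference between two scales unless their separation lies in a particular range, and these ranges are essentially disjoint (Lemma 6).

3. **The sample–interval tradeoff at an unknown scale.** Theorem 1 combines these bounds with the costs of an unknown location and a limited interval budget.

### 1.3 Prior and Concurrent Work

For known $\sigma$, Lau and Scarlett (2026a) found the adaptive minimax rates. Non-adaptive protocols with the same rates were given by Lau and Scarlett (2026c), Miao (2026), and Hu and Zhong (2026); see also Zhang et al. (2026). The first of these papers also proved the sample–interval tradeoff, which for $k>2$ is the case $L=1$ of our theorem.

The relative-accuracy formulation with unknown $\sigma$ comes from Lau and Scarlett (2025, Theorem 11). Their sequential estimator pays a factor of $\log(\sigma_{\max}/\sigma_{\min})$. Lau and Scarlett (2026a) give a variant for general $k$. In parametric models with unknown variance, interaction is known to reduce the communication cost (Cai and Wei, 2022) and the leading constant of the 1-bit risk (Kumar and Vatedka, 2026). We know of no earlier upper or lower bound involving $L^{2/k}$ or $\log^*L$.

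Several of our tools are borrowed:

- Random splitting of cells, isolation of a cell by a random sign, and counting of boundary points are from Lau and Scarlett (2026a,c).
- Periodic grids, and subtraction of the sign of the cell containing the center, appear in Miao (2026).
- Dyadic decompositions of a mean were used earlier by Feldman (2017).

The new ingredients are the masking weights, the graded random sets, and the way in which queries are shared across scales.

We use the following two results of Lau and Scarlett (2026c) without proof.

**Fact A** (their Lemma 9). *Let $\lambda\ge\sigma>0$, $s\ge1$ and $\delta\in(0,1/2]$. There is a non-adaptive $s$-interval protocol with $O(\log(\lambda/\sigma)+\max\{1,\lambda/(s\sigma)\}\log(1/\delta))$ samples whose output is within $8\sigma$ of $\mu$ with probability at least $1-\delta$, whenever $|\mu|\le\lambda$ and $\mathbb E|X-\mu|\le\sigma$.*

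**Fact B** (part of their Theorem 2). *If $\varepsilon/\sigma$ and $\delta$ are below constants depending on $k$, then non-adaptive 1-bit estimation over $\mathcal P(k,\lambda,\sigma)$ with error $\varepsilon$ and failure probability $\delta$ requires $\Omega_k(\log(\lambda/\sigma))$ samples.*

## 2 The Minimax Rate

The rate involves three quantities. The first two describe the ranges:
$$D=\max\{m'-m+1:\ 1\le m\le m'\le L,\ \sigma_{m'}\le\lambda_m\},\qquad W=\sum_{m=1}^L\frac{\lambda_m}{\sigma_m}.$$
Here $D$ counts the scales that compete at one location, and $W$ counts location–scale pairs. We have $1\le D\le L\le W$. The third quantity, $\Pi$, measures interference between scales:
$$N=u^{k/(k-1)},\qquad K=1+\log^*L-\log^*(L/N),\qquad M=\min\{N,LK\},\qquad \Pi=\frac{M^{2/k}}{K}.$$
It always satisfies $\Pi\le L^{2/k}$.

**Theorem 1 (Minimax Sample–Interval Tradeoff at an Unknown Scale).** *Fix $k>2$. There are constants $u_k,\delta_k>0$ such that, for all $L\ge1$, all ranges as above, all $s\in\{1,2,\dots,\infty\}$, all $u\ge u_k$ and all $0<\delta\le\min\{\delta_k,1/L\}$,*
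$$n_s^\star=\Theta_k\!\left(\log\frac{\lambda_L}{\sigma_L}+\Big(D+\Pi+\frac Ws\Big)\,u^2\log\frac1\delta\right).\tag{1}$$
*The lower bound holds for every $\delta\le\delta_k$, even if $m$ is revealed after the queries are fixed. The upper bound holds for every $u\ge1$ and $\delta\le1/2$ with $\log(L/\delta)$ in place of $\log(1/\delta)$.*

For $L\ge2$, the quantity $\Pi$ has two main regimes:

- If $u\ge L$, then $K=1+\log^*L$ and $M=\Theta_k(LK)$, so $\Pi=\Theta_k(L^{2/k}(\log^*L)^{2/k-1})$.
- If $N\le L/\log_2L$, then $K\le2$ and $u^2\Pi=\Theta(u^{2k/(k-1)})$. Very many scales therefore change the exponent of the accuracy.

Substituting the first regime into (1) gives the result stated in the abstract.

**Corollary 2 (Unknown Units).** *Under the conditions of (1), let $\lambda_m=\Lambda\sigma_m$ and $u\ge L\ge2$. Then*
$$n_s^\star=\Theta_k\!\left(\log\Lambda+\Big(\min\{L,\log(2\Lambda)\}+\frac{L^{2/k}}{(\log^*L)^{1-2/k}}+\frac{\Lambda L}{s}\Big)u^2\log\frac1\delta\right).$$
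*For $\Lambda=1$, the least interval budget that preserves the order of $n^\star_\infty$ is $\Theta_k((L\log^*L)^{1-2/k})$.*

A second consequence is that interaction helps once the scale is unknown.

**Corollary 3 (Known Range).** *Under the conditions of (1), let $\lambda_m=\lambda$ and $u\ge L$. Then*
$$n_\infty^\star=\Theta_k\big(\log(\lambda/\sigma_L)+Lu^2\log(1/\delta)\big),$$
*whereas two rounds of queries need only $O_k(\log(\lambda/\sigma_L)+L^{2/k}u^2\log(1/\delta))$ samples.*

*Proof.* The first claim follows from $D=L$. For the second, run the protocol of Theorem 1 with $u=1$ and failure probability $\delta/2$. This takes $O_k(\log(\lambda/\sigma_L)+L\log(1/\delta))$ samples. If $P\in\mathcal P_m$ and the run succeeds with output $c$, then the law of $X-c$ lies in $\mathcal P(k,\sigma_m,\sigma_m)$. In the second round, apply the protocol for the ranges $\lambda_m=\sigma_m$ to $X-c$. For those ranges $D=1$. ∎

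## 3 The Lower Bound

Fact B, applied to $\mathcal P_L$, gives the first term of (1). We prove the other terms separately, each by bounding the total information that one query carries about a family of two-point tests. This section treats $\Pi$. The simpler terms $D$ and $W/s$ are treated in Appendix B.

### 3.1 Averaging over Two-Point Tests

Call $(P,P')$ a *hard pair* if both distributions lie in the same $\mathcal P_m$, $P'\ll P$, and their means differ by $3\sigma_m/u$. For such a pair, put
$$\chi(Q)=\frac{(\mathbb E_{P'}Q-\mathbb E_PQ)^2}{\operatorname{Var}_P(Q)},\qquad\text{with }0/0=0.$$

**Lemma 1 (Averaged testing).** *Consider finitely many hard pairs, indexed by $\alpha$, with weights $w_\alpha\ge0$. Suppose that $\sum_\alpha w_\alpha\chi_\alpha(Q)\le B$ for every $s$-interval query $Q$. Then*
$$n_s^\star\ge \frac{\sum_\alpha w_\alpha}{B}\,\log\frac1{4\delta}.$$

*Proof.* A PAC estimator distinguishes each pair with both error probabilities at most $\delta$. By the Bretagnolle–Huber inequality (see Tsybakov, 2009), the KL divergence of the transcript law under $P'_\alpha$ from that under $P_\alpha$ is at least $\log(1/(4\delta))$.

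Given the public randomness, the responses are independent. Since KL divergence is at most $\chi^2$ divergence, the transcript divergence is at most $\sum_t\mathbb E\chi_\alpha(Q_t)$. The law of $Q_t$ does not depend on $\alpha$, so multiplying by $w_\alpha$ and summing proves the claim. ∎

The argument is unchanged if the decoder is told $m$.

### 3.2 Masking the Tail

**Overview.** Test $m$ moves a little mass between two points in the far tail at scale $m$. Let $S$ be the set of tests whose two points are separated by a query. We also place mass on the points of the earlier tests $l<m$. If many of these belong to $S$, then the response has a large variance under test $m$ and carries little information.

Spreading this mass evenly over the earlier tests gives a harmonic sum over $S$, which loses a factor of $\log L$. The following lemma makes the sum bounded while increasing the total mass only by a factor of $O(\log^*L)$. It is proved in Appendix A.

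**Lemma 2 (Masking weights).** *There is an absolute constant $C_0$ with the following property. For every $L\ge1$ and real $T\ge1$, there are weights $\varphi_{m,l}\ge0$, $1\le l<m\le L$, such that*

1. *$\sum_{l<m}\varphi_{m,l}\le C_0L\big(1+(\log^*L-\log^*T)_+\big)$ for every $m$;*
2. *$\sum_{l<m}2^{l-m}\varphi_{m,l}\le C_0$ for every $m$;*
3. *for every $S\subseteq\{1,\dots,L\}$,*
$$\sum_{m\in S}\frac1{T+\sum_{l\in S,\,l<m}\varphi_{m,l}}\le C_0.$$

**The hard pairs.** Set
$$\kappa=\frac{2^{-k}}{1+C_0},\qquad M_0=\Big(\frac\kappa{12}\Big)^{k/(k-1)}M,\qquad \rho=M_0^{1/k},\qquad T=\frac{LK}{M_0}.$$
If $M_0<1$, then $\Pi=O_k(1)$, and the required bound follows from the bound for $D$. We therefore assume that $M_0\ge1$. Since $T\ge\max\{1,L/N\}$, the weights of Lemma 2 have row sums at most $C_0LK=C_0TM_0$.

Let $x_l=\rho2^l$ for $0\le l\le L$, and let $U_l$ be uniform on $\{x_{l-1},x_l\}$. Define $P_m$ to be
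$$\frac{\kappa}{M_0}\Big(U_m+\frac1T\sum_{l<m}\varphi_{m,l}U_l\Big),$$
completed to a probability measure by an atom at zero. This is possible because the displayed mass is at most $\kappa(1+C_0)<1$.

Obtain $P_m'$ by moving mass $\Delta=6/(\rho u)$ from $x_{m-1}$ to $x_m$. Since $M\le N$, we have $M_0^{(k-1)/k}\le\kappa u/12$, and hence $\Delta\le\kappa/(2M_0)$. The move can therefore be made within the component $U_m$. It changes the mean by $\Delta\rho2^{m-1}=3\sigma_m/u$.

By Lemma 2(2), both distributions satisfy
$$\mathbb E|X|^k\le\frac{\kappa}{M_0}\rho^k\sigma_m^k\Big(1+\sum_{l<m}2^{k(l-m)}\varphi_{m,l}\Big)\le(\sigma_m/2)^k.$$
Their means are at most $\sigma_m/2$ in absolute value. Minkowski's inequality then places both in $\mathcal P_m$, so they form a hard pair.

**The information in one query.** Fix any query $Q$, and let $S=\{l:Q(x_{l-1})\ne Q(x_l)\}$. If $m\notin S$, then $\chi_m(Q)=0$. The variance under a mixture is at least the average of the component variances, so for $m\in S$,
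$$\operatorname{Var}_{P_m}(Q)\ge\frac{\kappa}{4LK}\Big(T+\sum_{l\in S,\,l<m}\varphi_{m,l}\Big).$$
Lemma 2(3) now gives $\sum_m\chi_m(Q)\le4C_0LK\Delta^2/\kappa$. Applying Lemma 1 with unit weights yields
$$n_s^\star=\Omega_k\!\left(\frac{\rho^2u^2}{K}\log\frac1\delta\right)=\Omega_k\!\left(\Pi u^2\log\frac1\delta\right).$$

## 4 A Minimax-Optimal Non-Adaptive Estimator

Throughout this section we replace $\Pi$ by $\max\{1,\Pi\}$. This does not affect (1), because $D\ge1$. We retain the inequalities
$$M^{2/k}\le K\Pi\qquad\text{and}\qquad 1\le\Pi\le L^{2/k}.\tag{2}$$
The main task is to construct one query law that serves every scale and every center.

**Lemma 3 (Refinement at every scale).** *For every $u\ge1$, there is a law on $s$-interval queries and a number $\Gamma=O_k(D+\Pi+W/s)$ with the following property. For each $m$ and $c\in[-\lambda_m,\lambda_m]$, there is a statistic $V_{m,c}$ of one response and its public randomness such that*
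$$|\mathbb EV_{m,c}-\mu|\le\frac{\sigma_m}{4u}\qquad\text{and}\qquad\operatorname{Var}(V_{m,c})=O_k(\Gamma\sigma_m^2)$$
*whenever $\mathbb E|X-c|^k\le(10\sigma_m)^k$.*

**Overview.** Consider a dyadic shell at distance $2^j\sigma_m$ from the origin, when the mean is near the origin. Its probability is $O_k(2^{-kj})$. Querying the shells one at a time gives it a variance contribution of order $L2^{-(k-2)j}\sigma_m^2$. Querying all shells together with random signs gives $4^j\sigma_m^2$. These costs meet at $2^{kj}=L$, where both equal $L^{2/k}\sigma_m^2$. A third kind of query gains a factor of $K$ near this crossing point.

Sections 4.1–4.4 prove Lemma 3, and Section 4.5 deduces the upper bound.

### 4.1 The Fixed Refinement Queries

A *cell* is a bounded interval $J=[x_J,y_J)$. A *pattern* $S$ is a finite nonempty set of disjoint cells. Put $G(S)=\lceil|S|/s\rceil$, with $G(S)=1$ if $s=\infty$. A *design* is a countable list of patterns with *rates* $\pi(S)>0$, in which repeated patterns count as separate entries. Its *cost* is
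$$\Gamma=\sum_S\pi(S)G(S).$$
A design of finite cost defines a query as follows.

1. Choose $S$ with probability $\pi(S)G(S)/\Gamma$.
2. If $G(S)=1$, set $S'=S$. Otherwise, pad $S$ with dummy elements to size $sG(S)$, and let $S'$ consist of the cells in a uniformly random subset of size $s$.
3. Draw $\zeta\sim\operatorname{Unif}[0,1]$ and a uniform *mode* from {left, right, full}. According to the mode, let $A_J$ be $[x_J,x_J+\zeta|J|)$, or $[x_J+\zeta|J|,y_J)$, or $J$.
4. Draw independent uniform signs $\eta_J\in\{-1,1\}$. The response $Y$ indicates whether $X$ lies in some $A_J$ with $J\in S'$ and $\eta_J=1$.

This query is $s$-interval. Step 2 keeps each cell with probability $1/G(S)$ and each pair of cells with probability at most $1/G(S)^2$.

To estimate the contribution of a cell $J$, the decoder chooses a probability vector $\alpha_J$ on the patterns containing $J$. We define the *load* of $J$ as
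$$v_J=\sum_S\frac{\alpha_J(S)^2}{\pi(S)}\left(P(J)+\frac{P(\bigcup S\setminus J)}{G(S)}\right).\tag{3}$$
The factor in parentheses is at most $P(\bigcup S)$. When we assign $J$ to a single pattern, $\alpha_J$ is the point mass on that pattern. The following lemma is proved in Appendix C.

**Lemma 4 (Decoding a design).**

*(a) Let $\mathcal J$ be a countable family of disjoint cells with chosen vectors $\alpha_J$. Let $z\in\mathbb R$ and $r_J=\sup_{x\in J}|x-z|$. If $\sum_Jr_J^2v_J<\infty$, then $\mathbb E[(X-z)\mathbf 1\{X\in\bigcup\mathcal J\}]$ has an unbiased one-response estimator with second moment at most $36\Gamma\sum_Jr_J^2v_J$.*

*(b) If $J$ belongs to a pattern of rate one, then $\Pr(X\notin J)$ has an unbiased one-response estimator with second moment at most $12\Gamma\Pr(X\notin J)$.*

### 4.2 Decomposition into a Zone and Shells

The following *shells* partition $\mathbb R$:
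$$I_0^+=[0,1),\quad I_0^-=[-1,0),\quad I_i^+=[2^{i-1},2^i),\quad I_i^-=[-2^i,-2^{i-1})\qquad(i\ge1).$$
For $a\ge3$, define the *zones* $Z_a^\pm=I_{a-1}^\pm\cup I_a^\pm\cup I_{a+1}^\pm$.

Fix $m$ and $c$ as in Lemma 3, and distinguish two cases.

- If $|c|<2\sigma_m$, replace $c$ by zero, and set $a=m$ and $Z=\varnothing$.
- Otherwise, choose $a\ge m+2$ with $2^{a-1}\le|c|<2^a$, and let $Z$ be the zone $Z_a^\pm$ on the side of $c$.

In both cases $\mathbb E|X-c|^k\le(12\sigma_m)^k$, and
$$\mu=c+\mathbb E[(X-c)\mathbf 1\{X\in Z\}]-c\Pr(X\notin Z)+\mathbb E[X\mathbf 1\{X\notin Z\}].\tag{4}$$
The two middle terms vanish when $Z=\varnothing$. Otherwise they are handled by the next lemma, proved in Appendix D.

**Lemma 5 (Zone terms).** *There is a list of patterns, independent of $(m,c)$ and of cost $O_k(D+W/s)$, with the following property. In any design containing it, each of the two middle terms of (4) has an unbiased one-response estimator with second moment $O_k(\Gamma\sigma_m^2)$.*

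It remains to estimate the last term of (4). Give a shell $I=I_i^\pm$ outside $Z$ the *height* $j(I)=\max\{i,a\}-m\ge0$. If $j(I)>0$, then every $x\in I$ satisfies $|x-c|\ge2^{\max\{i,a\}-2}$. Consequently,
$$\sum_{I\text{ outside }Z}2^{kj(I)}P(I)\le C_1,\qquad\text{where }C_1=1+48^k.\tag{5}$$
Every $x\in I$ also satisfies $|x|\le2^i\le2^{j(I)}\sigma_m$.

### 4.3 Graded Random Sets

The following random sets determine which shells share a query. Their density increases from left to right, which suppresses interference from shells far below a given shell. Their points are well separated, which removes interference from nearby shells.

**Lemma 6 (Graded random sets).** *Let $L'$ be a power of two, and let $\mathcal T$ be a set of even integers $t\ge0$ with $h_{t+2}\le L'$. There are random sets $R_t\subseteq\{0,\dots,L'-1\}$, $t\in\mathcal T$, with the following properties, where $q_t(i)=\Pr(i\in R_t)$.*

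1. *$1\le|R_t|\le h_{t+2}$, and distinct points of $R_t$ differ by more than $L'/h_{t+2}$.*
2. *$q_t(i)\ge h_t/L'$ for every $i$.*
3. *For all $l<i$,*
$$\sum_{t\in\mathcal T}\frac{\Pr(l\in R_t\mid i\in R_t)}{q_t(i)}\le8.$$

*Proof.* Divide $\{0,\dots,L'-1\}$ into $h_t$ consecutive blocks of equal length. For $b=1,\dots,h_t$, divide block $b$ into $2^b$ *slots* of length $g_b=L'/(h_t2^b)$. These lengths are integers and are at least $L'/h_{t+2}$, because $h_t2^{h_t}\le h_{t+2}$.

Number all slots from left to right and choose a parity uniformly. Form $R_t$ by taking an independent uniform point from every slot of that parity. Then $|R_t|=2^{h_t}-1$, and a whole slot lies between any two points. A point $i$ of block $b$ has $q_t(i)=1/(2g_b)\ge h_t/L'$. This proves (1) and (2).

For (3), put $x=(i-l)/L'$, and let $l$ and $i$ lie in blocks $b'$ and $b$. Then $b-b'>xh_t-1$, and $\Pr(l\in R_t\mid i\in R_t)\le1/g_{b'}$. The $t$-th summand is therefore at most
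$$\frac{2g_b}{g_{b'}}\le4\cdot2^{-xh_t}.$$
By (1), this summand vanishes unless $xh_{t+2}>1$. Let $t_1$ be the first index in $\mathcal T$ with that property, if there is one. Its summand is at most $4$. For $p\ge1$, we have $xh_{t_1+2p}>4^{p-1}\ge p$. The later summands thus total at most $4\sum_{p\ge1}2^{-p}=4$. ∎

### 4.4 Estimating the Shell Contributions

Let $j_*$ be the least integer such that
$$2^{kj_*}\ge(4C_1)^{k/(k-1)}M,$$
and let $L'$ be the least power of two that is at least $L+j_*$. Then $j_*=O_k(\log(2L))$ and $L'=O_k(L)$. By (2), $4^{j_*}=O_k(K\Pi)$. Since a large $K$ forces a large $L$, we can fix $K_0=K_0(k)\ge28$ such that
$$K\ge K_0\quad\Longrightarrow\quad L/\log_2L\ge j_*+2.\tag{6}$$

We classify each shell $I=I_i^\pm$ outside $Z$ as follows.

- It is *high* if $j(I)\ge j_*$.
- It is *low* if it is not high and either $4^{i-m}\le\Pi$ or $K<K_0$.
- It is *middle* otherwise.

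Low and middle shells have $i<m+j_*\le L'$.

We will apply Lemma 4(a) with $z=0$ and $r_I=2^i$. For each class, we construct patterns of cost $O_k(\Pi+L/s)$ and show that the estimated shells satisfy
$$\sum_I4^{i-m}v_I=O_k(1).\tag{7}$$
The patterns do not depend on $(m,c)$. Each construction is used once for each sign, which we omit from the notation.

**Low shells.** Assign these to the pattern $S=\{I_0,\dots,I_{L'-1}\}$, with rate $1+\Pi/G(S)$. Its cost is $G(S)+\Pi=O_k(\Pi+L/s)$. By (3),
$$v_I\le P(I)+1/\Pi.$$
The first term contributes at most $C_1$ to (7), by (5). The second contributes $O_k(1)$, because the values $4^{i-m}$ form a geometric sequence bounded by $O_k(\Pi)$.

**High shells.** If $M=N$, we omit these shells. By (5), the resulting bias is at most
$$\sigma_m\sum_{I\text{ high}}2^{j(I)}P(I)\le C_1\sigma_m2^{-(k-1)j_*}\le\frac{\sigma_m}{4u}.$$
Otherwise $M=LK$. For every $i\ge0$, we include the singleton pattern $\{I_i\}$ with rate $2^{-(k-2)\max\{j_*,\,i-L\}}$. The total cost is
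$$O_k\big(L2^{-(k-2)j_*}\big)=O_k(LM^{2/k-1})=O_k(\Pi).$$
Assign each high shell to its singleton. Such a shell has $j(I)\ge\max\{j_*,i-L\}$, so $4^{i-m}v_I\le2^{kj(I)}P(I)$. Now (5) gives (7).

**Middle shells.** These occur only when $K\ge K_0$. Let $\mathcal T$ consist of the even integers $t$ with
$$\log^*(L/N)+K/2\le t\le\log^*L-4.$$
This interval has length $K/2-5$, so $|\mathcal T|\ge K/8$. Every $t\in\mathcal T$ satisfies
$$h_{t+2}<\log_2L\qquad\text{and}\qquad h_t\ge2^{K/2}\max\{1,L/N\}\ge2^{K/2}L/M.\tag{8}$$

For each $t\in\mathcal T$ and each possible value $R$ of the random set $R_t$ from Lemma 6, include the pattern $\{I_i:i\in R\}$ with rate
$$\pi(t,R)=\frac{\Pi}{|\mathcal T|}\Pr(R_t=R).$$
The total cost is at most $\Pi(1+(\log_2L)/s)$. This is $O_k(\Pi+L/s)$, by (2) and $k>2$.

For a middle shell $I=I_i$, choose $\alpha_I(t,R)=\Pr(R_t=R\mid i\in R_t)/|\mathcal T|$. Substitution in (3) gives
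$$v_I\le\frac1{|\mathcal T|\Pi}\sum_{t\in\mathcal T}\sum_lP(I_l)\frac{\Pr(l\in R_t\mid i\in R_t)}{q_t(i)}.\tag{9}$$
By Lemma 6(3), the terms with $l<i$ total at most $8/(|\mathcal T|\Pi)\le64/(K\Pi)$. This is where we gain the factor $K$, wherever the bulk of $P$ lies among the lower shells.

Now consider a nonzero term with $l\ge i$. Either $l=i$, or $l>i+j_*+2$ by Lemma 6(1), (6) and (8). A middle shell has $i>m$ and $a<m+j_*$, so in the second case $l>a+2$. In both cases, $I_l$ lies outside $Z$ and has height at least $i-m$. By (5), these shells have total probability at most $C_12^{-k(i-m)}$.

Moreover, Lemma 6(2), (8) and (2) give
$$\frac1{q_t(i)}=O_k(M2^{-K/2})=O_k\big((K\Pi)^{k/2}2^{-K/2}\big)=O_k(\Pi^{k/2}).$$
Hence (9) yields
$$4^{i-m}v_I=O_k\!\left(\frac{4^{i-m}}{K\Pi}+\Big(\frac{\Pi}{4^{i-m}}\Big)^{k/2-1}\right).$$
Middle shells satisfy $\Pi<4^{i-m}\le4^{j_*}=O_k(K\Pi)$. Both terms therefore sum geometrically to $O_k(1)$, which proves (7).

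*Proof of Lemma 3.* Combine the patterns above with those of Lemma 5. Since $L\le W$, the total cost is $\Gamma=O_k(D+\Pi+W/s)$. Define $V_{m,c}$ by substituting the estimators for the last three terms of (4). Each has second moment $O_k(\Gamma\sigma_m^2)$, by Lemma 5, Lemma 4(a) and (7), so their sum has variance of that order. The only bias comes from omitted high shells, and it is at most $\sigma_m/(4u)$. ∎

### 4.5 Decoding without the Scale

The protocol issues two batches of queries in parallel. The first is the localizer of Fact A for $(\lambda_L,\sigma_L)$ with failure probability $\delta/2$; call its output $\widehat\mu_{L+1}$. The second consists of $O_k(\Gamma u^2\log(L/\delta))$ independent queries from Lemma 3. The total has the order claimed in Theorem 1.

Let $\widehat\mu(m,c)$ be the median-of-means estimate formed from the statistics $V_{m,c}$ on the second batch. We use $O(\log(L/\delta))$ groups of size $O_k(\Gamma u^2)$. With suitable constants, Chebyshev's and Hoeffding's inequalities give
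$$\Pr\Big(|\widehat\mu(m,c)-\mu|>\frac{\sigma_m}{2u}\Big)\le\frac{\delta}{38L}\tag{10}$$
for every fixed $(m,c)$ with $P\in\mathcal P_m$, $|c|\le\lambda_m$ and $|c-\mu|\le9\sigma_m$.

The decoder processes $m=L,L-1,\dots,1$ in turn. It projects $\widehat\mu_{m+1}$ onto $[-\lambda_m,\lambda_m]$ and rounds the result to a nearest point $c_m$ of the grid $\sigma_m\mathbb Z\cap[-\lambda_m,\lambda_m]$. It then sets
$$\widehat\mu_m=\widehat\mu(m,c_m),\qquad \mathcal C_m=\Big[\widehat\mu_m-\frac{\sigma_m}{2u},\ \widehat\mu_m+\frac{\sigma_m}{2u}\Big].$$
Finally, it outputs a point of $\bigcap_{l\ge m}\mathcal C_l$ for the least $m$ for which this intersection is nonempty.

Suppose that $P\in\mathcal P_{m_0}$. For each $m\ge m_0$, at most $19$ grid points lie within $9\sigma_m$ of $\mu$. By (10) and a union bound, with probability at least $1-\delta$ the localizer succeeds and the estimates at all these points are accurate. This union bound is what allows the same responses to be reused at every scale.

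On this event, $|\widehat\mu_{m+1}-\mu|\le8\sigma_m$ implies $|c_m-\mu|\le9\sigma_m$, and hence $|\widehat\mu_m-\mu|\le\sigma_m/(2u)$. Downward induction shows that $\mu\in\mathcal C_m$ for every $m\ge m_0$. The output therefore lies in $\mathcal C_{m_0}$ and is within $\sigma_{m_0}/u$ of $\mu$. This proves the upper bound of Theorem 1. ∎

## 5 Conclusion

For $k>2$, non-adaptive 1-bit queries can be shared freely across locations but only partly across scales. Theorem 1 gives the resulting cost for every interval budget. The factor involving $\log^*L$ has no practical size, but it shows that the natural guess $L^{2/k}$ is not a valid lower bound.

We have not treated $k\le2$. When $\delta>1/L$, our upper and lower bounds differ by a factor of at most $O_k(\log(L/\delta)/\log(1/\delta))$, and the exact rate in that range remains open.

## References

- T. T. Cai and H. Wei (2022). Distributed adaptive Gaussian mean estimation with unknown variance: Interactive protocol helps adaptation. *Annals of Statistics* 50(4).
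- V. Feldman (2017). Dealing with range anxiety in mean estimation via statistical queries. *Algorithmic Learning Theory*.
- Hu and Zhong (2026). Preprint, as described in Appendix F of Lau and Scarlett (2026c).
- R. Kumar and S. Vatedka (2026). One-bit distributed mean estimation with unknown variance. *Transactions on Machine Learning Research*. arXiv:2501.18502.
- I. Lau and J. Scarlett (2025). Sequential 1-bit mean estimation with near-optimal sample complexity. arXiv:2509.21940.
- I. Lau and J. Scarlett (2026a). Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv:2604.07796.
- I. Lau and J. Scarlett (2026b). Open problem: Is interaction necessary for order-optimal 1-bit mean estimation? arXiv:2607.02896.
- I. Lau and J. Scarlett (2026c). Non-adaptive 1-bit mean estimation: Minimax rates and the sample–interval tradeoff. arXiv:2609.08564.
- Y. Miao (2026). Universal refinement without interaction: Order-optimal 1-bit mean estimation. arXiv:2607.24358.
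- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- D. Zhang, X. Tang, X. Yin, X. Chen, J. Qian and D. Zou (2026). VALG: An agentic system for ML theory research. arXiv:2608.13060.

# Appendix

## A Construction of the Masking Weights (Lemma 2)

We first build a kernel that controls the elements of $S$ whose ranks lie in a given range. We then add one such kernel for each relevant term of the tower sequence. In this appendix, $\bar L$ is the power of two with $L\le\bar L<2L$.

### A.1 One Kernel

Fix a power of two $H\le\bar L$. For $0\le i\le\log_2H$, divide $\{1,\dots,\bar L\}$ into consecutive *level-$i$ blocks* of length $2^i\bar L/H$. Put $\gamma_i=H2^{-3i/2}$ and
$$b_i(m,l)=\sum_{p=0}^i\gamma_p\mathbf 1\{m\text{ and }l\text{ lie in the same level-}p\text{ block}\},\qquad b^H=b_{\log_2H}.$$
Summing geometric series gives
$$b^H(m,l)\le2H\qquad\text{and}\qquad\sum_lb^H(m,l)\le4\bar L.\tag{11}$$

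For a subset $R$ of one level-$i$ block and a real number $f\ge H$, define
$$F_i(R,f)=\sum_{m\in R}\frac1{f+\sum_{l\in R,\,l<m}b_i(m,l)}.$$
We claim that
$$F_i(R,f)\le\frac2{\sqrt H}\left(\sqrt{\frac{|R|}f}+\beta_i\right),\qquad\text{where }\beta_0=0,\quad\beta_i=2\beta_{i-1}+\gamma_i^{-1/2}.\tag{12}$$

For $i=0$, the denominators are $f+Hr$ with $r=0,\dots,|R|-1$. Since $f\ge H$, we have $f+Hr\ge\sqrt{fH(r+1)}$. Summing over $r$ proves (12) in this case.

For $i\ge1$, let $R_1$ and $R_2$ be the parts of $R$ in the left and right halves of the block, with sizes $n_1$ and $n_2$. Each point of $R_1$ adds $\gamma_i$ to the denominator of each point of $R_2$. Thus
$$F_i(R,f)\le F_{i-1}(R_1,f)+F_{i-1}(R_2,f+\gamma_in_1).$$
Put $x=\gamma_in_1/f$ and $y=\gamma_in_2/(f+\gamma_in_1)$. Then $(1+x)(1+y)=1+\gamma_i|R|/f$, so the Cauchy–Schwarz inequality gives
$$\sqrt x+\sqrt y\le\sqrt{(1+x)(1+y)}\le1+\sqrt{\gamma_i|R|/f}.$$
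Dividing by $\sqrt{\gamma_i}$ yields
$$\sqrt{\frac{n_1}f}+\sqrt{\frac{n_2}{f+\gamma_in_1}}\le\sqrt{\frac{|R|}f}+\gamma_i^{-1/2},$$
and (12) follows by induction.

Solving the recursion gives $\beta_i=2^iH^{-1/2}\sum_{p=1}^i2^{-p/4}\le6\cdot2^iH^{-1/2}$. The term $2\beta_i/\sqrt H$ in (12) is therefore at most $12/\bar L$ times the block length.

Now let $R$ be any nonempty subset of $\{1,\dots,\bar L\}$ with $|R|\le f$, and let $\ell=\max R-\min R+1$ be its *span*. Choose the first level whose block length is at least $\ell$. That length is at most $\bar L/H+2\ell$, and $R$ meets at most two blocks of this level. Applying (12) to each of them gives
$$\sum_{m\in R}\frac1{f+\sum_{l\in R,\,l<m}b^H(m,l)}\le\frac{28}{\sqrt H}+\frac{48\ell}{\bar L}.\tag{13}$$

### A.2 Combining the Kernels

Put $H_t=h_t^4$. Call $t\ge0$ *active* if $h_t^8\le L$ and $h_{t+1}^8>T$. Define
$$\varphi_{m,l}=1+\sum_{t\text{ active}}b^{H_t}(m,l)\,\mathbf 1\{m-l>H_t\}.$$

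**Property (1).** Since $h_{t+1}^8\le h_{t+4}$, every active $t$ satisfies $\log^*T-4\le t\le\log^*L$. There are at most $5+(\log^*L-\log^*T)_+$ such indices, and (11) gives the claim.

**Property (2).** By (11),
$$\sum_{l<m}2^{l-m}\varphi_{m,l}\le1+\sum_t2H_t2^{-H_t}\le5.$$

**Property (3).** Let $r(m)=|S\cap\{1,\dots,m\}|$ be the rank of $m\in S$. The elements of rank at most $T$ contribute at most one in total. Divide the others into the groups
$$S_g=\{m\in S:\ r(m)>T,\ 2^g\le r(m)<2^{g+1}\},\qquad g\ge0.$$

Consider a nonempty group, and choose $t$ with $h_t^8\le2^g<h_{t+1}^8$. Then $h_t^8\le L$. Also $h_{t+1}^8\ge2^{g+1}>T$, because $h_{t+1}^8$ is a power of two. So $t$ is active.

Write $H=H_t$ and $f=2^g$, so that $f\ge H^2$ and $|S_g|\le f$. For $m\in S_g$,
$$T+\sum_{l\in S,\,l<m}\varphi_{m,l}\ \ge\ f+\sum_{l\in S_g,\,l<m-H}b^H(m,l)\ \ge\ \frac13\Big(f+\sum_{l\in S_g,\,l<m}b^H(m,l)\Big).$$
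The first step uses $T+r(m)-1\ge f$. The second uses (11): the omitted terms total at most $2H^2\le2f$.

By (13), the group contributes at most $84h_t^{-2}+144\ell_g/\bar L$, where $\ell_g$ is its span. The groups occupy disjoint intervals, so $\sum_g\ell_g\le L$. Each $t$ is used by at most $\log_2h_{t+1}^8=8h_t$ groups. The whole sum is therefore at most
$$1+144+672\sum_{t\ge0}\frac1{h_t},$$
which is an absolute constant. ∎

## B The Range and Interval Terms of the Lower Bound (Theorem 1)

We assume that $u\ge24$.

### B.1 The Term $D$

Choose $m\le m'$ attaining the maximum in the definition of $D$. For each $l\in\{m,\dots,m'\}$, consider the dyadic intervals $J\subseteq[0,\sigma_{m'})$ of length $\sigma_l$. Let $P_J$ be uniform on $J$. Obtain $P'_J$ by moving mass $6/u$ uniformly from the left half of $J$ to the right half. Since $\sigma_{m'}\le\lambda_m\le\lambda_l$, this is a hard pair in $\mathcal P_l$. Give it weight $w_J=|J|/\sigma_{m'}$, so that the weights sum to $D$.

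Suppose that a query has averages $q_J\pm d_J$ on the two halves of $J$. Then
$$\chi_J=\frac{144\,d_J^2}{u^2q_J(1-q_J)}.$$
Let $\mathsf h$ be the binary entropy function. The inequality $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$ implies
$$\mathsf h(q)-\frac{\mathsf h(q+d)+\mathsf h(q-d)}2\ge\frac{d^2}{2q(1-q)}.$$
Weighted by $w_J$, the left-hand sides telescope across the levels to at most $\log2$. Thus $\sum_Jw_J\chi_J\le288(\log2)/u^2$, and Lemma 1 gives $n_s^\star=\Omega(Du^2\log(1/\delta))$.

### B.2 The Term $W/s$

Set $\lambda_0=0$. Inside $[\lambda_{m-1},\lambda_m]$, place $\lfloor4(\lambda_m-\lambda_{m-1})/\sigma_m\rfloor$ segments of length $\sigma_m/4$ with disjoint interiors. Since $\sum_m\lambda_{m-1}/\sigma_m\le W/2$, there are at least $2W-L\ge W$ segments in total.

For each segment, let $P$ be uniform on its endpoints, and obtain $P'$ by moving mass $12/u$ to the right endpoint. This is a hard pair. It has $\chi=576/u^2$ if the query separates the endpoints, and $\chi=0$ otherwise.

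An $s$-interval query has at most $2s$ boundary points, and each lies in at most two segments. The query therefore separates at most $4s$ pairs. Lemma 1 with unit weights gives $n_s^\star=\Omega((W/s)u^2\log(1/\delta))$. Together with Section 3 and Appendix B.1, this proves the lower bound of Theorem 1. ∎

## C Moment Identities for a Design (Lemma 4)

For the chosen pattern $S$ and its subset $S'$, put
$$w_J=\frac{\Gamma\alpha_J(S)}{\pi(S)}\mathbf 1\{J\in S'\}.$$
The inclusion probabilities in Section 4.1 give
$$\mathbb Ew_J=1,\qquad\mathbb Ew_J^2=\Gamma\sum_S\frac{\alpha_J(S)^2}{\pi(S)},\qquad\mathbb E\big[w_J^2\mathbf 1\{X\in\textstyle\bigcup S'\}\big]\le\Gamma v_J.\tag{14}$$
The cells of a pattern are disjoint. For $J\in S'$, averaging over the signs therefore gives
$$\mathbb E_\eta[2Y\eta_J]=\mathbf 1\{X\in A_J\}.\tag{15}$$

**Part (a).** Let $\xi_J$ equal $3(x_J-z)$, $3(y_J-z)$ or $0$ in the left, right or full mode, respectively. Define
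$$V=2Y\sum_{J\in\mathcal J}\eta_Jw_J\xi_J.$$
Only finitely many terms are nonzero for any one query. For $x\in J$,
$$\mathbb E[\xi_J\mathbf 1\{x\in A_J\}]=(x_J-z)\frac{y_J-x}{|J|}+(y_J-z)\frac{x-x_J}{|J|}=x-z.$$
By (14) and (15), the term indexed by $J$ has mean $\mathbb E[(X-z)\mathbf 1\{X\in J\}]$.

We have $Y\le\mathbf 1\{X\in\bigcup S'\}$, and this indicator does not depend on the signs. Orthogonality of the signs and $|\xi_J|\le3r_J$ now give
$$\mathbb EV^2\le36\sum_Jr_J^2\,\mathbb E\big[w_J^2\mathbf 1\{X\in\textstyle\bigcup S'\}\big]\le36\Gamma\displaystyle\sum_Jr_J^2v_J.$$
The same bound for subfamilies shows that the series defining $V$ converges in $L^2$. Its mean is therefore the sum of the individual means.

**Part (b).** Assign $J$ to the given pattern, and define
$$V'=3\cdot\mathbf 1\{\text{full mode}\}\,w_J\big(1-(2Y-1)\eta_J\big).$$
By (14) and (15), its mean is $\Pr(X\notin J)$. In full mode, $X\in J\in S'$ implies $2Y-1=\eta_J$. Hence $V'$ vanishes whenever $X\in J$, and
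$$\mathbb E(V')^2\le12\Pr(X\notin J)\,\mathbb Ew_J^2=12\Gamma\Pr(X\notin J).\qquad∎$$

## D Estimating the Zone Terms (Lemma 5)

The zone indices that can occur lie in $\mathcal A=\{a\ge3:2^{a-1}\le\lambda_L\}$. Distinct zones whose indices agree modulo three are disjoint. Any empty pattern below is omitted.

### D.1 The Probability of Leaving the Zone

For each residue $r$ modulo three, include the pattern $\{Z_a^\pm:a\in\mathcal A,\ a\equiv r\}$ with rate one. Its size is $O(\log_2\lambda_L)=O(L+\log(\lambda_L/\sigma_L))=O(W)$. The three patterns therefore cost $O(1+W/s)$.

Outside $Z$ we have $|X-c|\ge2^{a-2}\ge|c|/4$. Lemma 4(b) thus gives an unbiased estimator of $c\Pr(X\notin Z)$ with second moment at most
$$12\Gamma c^2\Pr(X\notin Z)\le192\Gamma\,\mathbb E(X-c)^2=O(\Gamma\sigma_m^2).$$

### D.2 The Contribution inside the Zone

**Patterns.** A *level-$i$ cell* is an interval $[p2^i,(p+1)2^i)$ with $p\in\mathbb Z$. For $a\in\mathcal A$, put $m(a)=\min\{l:\lambda_l\ge2^{a-1}\}$.

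We form one pattern for each $d\ge0$, each residue $r$ modulo three, and each residue $r'$ modulo eight. For every $a\in\mathcal A$ with $a\equiv r$ and $m(a)+d\le a-2$, this pattern contains the level-$(m(a)+d)$ cells in $Z_a^+\cup Z_a^-$ that have $p\equiv r'$. Its rate is
$$\pi_d=2^{-(k-2)(d-D)_+}.$$

For each $l$, the values $2^{a-1}$ with $m(a)=l$ sum to at most $2\lambda_l$. The pattern therefore has size at most
$$\sum_{a\in\mathcal A}2^{a+2-m(a)-d}\le16\cdot2^{-d}W.$$
The total cost is at most $24\sum_{d\ge0}\pi_d(1+16\cdot2^{-d}W/s)=O_k(D+W/s)$.

**The cover.** For $m\le i\le a-2$, let $z_i$ be a multiple of $2^i$ nearest to $c$, and put $E_i=[z_i-2^i,z_i+2^i)$. Set $E_{a-1}=Z$.

These intervals are nested. For $i<a-2$, the difference $z_{i+1}-z_i$ is a multiple of $2^i$ with absolute value less than $2^{i+1}$, so $E_i\subseteq E_{i+1}$. Also $2^{a-1}\le|z_{a-2}|\le2^a$, so $E_{a-2}\subseteq Z$. Each $E_{i+1}$ consists of at most seven consecutive level-$i$ cells, and every point outside $E_i$ is at distance at least $2^{i-1}$ from $c$.

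Partition $Z$ into the two level-$m$ cells of $E_m$ and, for $m\le i\le a-2$, the level-$i$ cells of $E_{i+1}\setminus E_i$. There are at most seven cells at each level $i$, and each has $\sup_{x\in J}|x-c|\le7\cdot2^i$.

**Loads.** Since $\lambda_m\ge|c|\ge2^{a-1}$, we have $m(a)\le m$. Since $\sigma_m\le2^{a-2}\le\lambda_{m(a)}$, we also have $m-m(a)<D$. Assign each level-$i$ cell $J$ of the cover to the pattern with $d=i-m(a)$ and $r\equiv a$ that contains it. The rate of that pattern is at least $2^{-(k-2)(i-m)}$. In particular, the two cells of $E_m$ have load at most one.

Now let $J\subseteq E_{i+1}\setminus E_i$. Its pattern contains no other cell meeting $E_{i+1}$. Indeed, the pattern takes only every eighth level-$i$ cell of $Z$, and its other zones are disjoint from $Z$. The pattern therefore avoids $E_i$, so
$$v_J\le2^{(k-2)(i-m)}\Pr\big(|X-c|\ge2^{i-1}\big).$$
Taking $z=c$ in Lemma 4(a), we obtain
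$$\sum_Jr_J^2v_J=O\Big(\sigma_m^2+\sigma_m^{2-k}\sum_{i\ge m}2^{ki}\Pr\big(|X-c|\ge2^{i-1}\big)\Big)=O_k\big(\sigma_m^2+\sigma_m^{2-k}\,\mathbb E|X-c|^k\big)=O_k(\sigma_m^2).$$
Lemma 4(a) now supplies the required estimator of $\mathbb E[(X-c)\mathbf 1\{X\in Z\}]$. ∎
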